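\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\LL}{\mathcal L_n}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Worst-case bias of QAIC in SEM]{Worst-case bias of the quasi-Akaike information criterion in structural equation modeling, and a depth-adjusted criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quasi-Akaike information criterion (QAIC) for structural equation models of diffusion processes corrects the maximized quasi-log-likelihood by the number $q$ of free parameters. This value is derived at an identifiable, regular parameter. We determine how large the correction can be without that assumption. Over correctly specified models of depth at most $L\le q$, where depth counts the free coefficients along a path, the largest asymptotic bias has exact order $q\log(L+2)$. A penalty of this order gives a finite-sample oracle inequality for possibly unidentified and misspecified models with $p$ observed variables, once the sample size exceeds a multiple of $q\log(p(L+2))$. The logarithm is needed for a cross-lagged panel model without equality constraints, and in that model no estimator avoids it. We also exhibit large models of depth three that QAIC prefers to a true submodel with probability tending to one. The diffusion matrix is assumed constant throughout.
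\end{abstract}
\maketitle

\section{Introduction}

We study how much a structural equation model (SEM) with latent variables can overfit high-frequency data. The true model is a $p$-dimensional process
\begin{equation}\label{true}
d\X_t=b_t\,dt+\Sigma_0^{1/2}\,dW_t ,
\end{equation}
where $\Sigma_0$ is a constant positive definite matrix, $W$ is a standard Wiener process and $b$ is progressively measurable. It is observed at the times $t_i=ih_n$, $0\le i\le n$, with $h_n\le1$ and $T=nh_n$. The latent diffusion model of Kusano and Uchida \cite{KU} has this form. The case $b=0$ is classical SEM with independent Gaussian observations.

A candidate model is a path diagram with $p$ observed nodes and any number of latent nodes. Each node is a linear combination of its parents plus a disturbance. Let $B(\theta)$ be the matrix of path coefficients and $\Omega(\theta)$ the diffusion matrix of the disturbances. Every entry of these matrices is either a known constant or a coordinate of $\theta\in\Theta\subset\R^q$, and in the second case it is called free. The model has \emph{equality constraints} if some coordinate is used more than once, apart from the symmetry of $\Omega$. With $P$ the projection on the observed nodes, the implied diffusion matrix is
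\begin{equation}\label{model}
\Sigma(\theta)=P\,(I-B(\theta))^{-1}\,\Omega(\theta)\,(I-B(\theta))^{-\top}P^\top .
\end{equation}
The estimator $\hat\Sigma=\Sigma(\hat\theta)$ maximizes the quasi-log-likelihood
\[
\log\LL(\Sigma)=-\frac n2\bigl\{\log\det(2\pi h_n\Sigma)+\tr(\Sigma^{-1}Q)\bigr\},\qquad
Q=\frac1T\sum_{i=1}^n(\X_{t_i}-\X_{t_{i-1}})(\X_{t_i}-\X_{t_{i-1}})^\top .
\]
If $\LL'$ is computed from an independent copy of the data, the bias of the maximum is
\[
\Bias_n=\E\bigl[\log\LL(\hat\Sigma)-\log\LL'(\hat\Sigma)\bigr].
\]

Kusano and Uchida proved that $\Bias_n\to q$ when the true parameter is interior and identifiable and the Jacobian of $\Sigma$ has full rank there. Following Akaike \cite{Ak}, they proposed $\mathrm{QAIC}=-2\log\LL(\hat\Sigma)+2q$ for choosing the model that predicts best. Model selection, however, is used when one does not know which paths and latent variables are present, and identifiability may fail exactly where some of them are absent. So it is natural to ask whether $q$ controls overfitting at all, even up to a constant, and what penalty gives a guarantee on prediction for every path diagram.

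The answer involves the \emph{depth} $L$, the largest number of free coefficients on a directed path. Section 2 extends the definition to feedback loops. Under a moment condition on the drift, we prove the following.
\begin{itemize}
\item Over correctly specified models with $L\le q$, the largest asymptotic bias has order $q\log(L+2)$ (Theorem \ref{thm:bias}). Among models without equality constraints, the worst case in terms of $q$ alone is therefore of order $q\log q$.
\item A penalty proportional to $q\log(L+2)$ gives an oracle inequality for the Kullback--Leibler loss when $n$ exceeds a multiple of $q\log(p(L+2))$ (Theorem \ref{thm:oracle}). It needs neither identifiability nor correct specification, and its constants are universal.
\item For a cross-lagged panel model with three indicators per latent variable, every penalty of smaller order fails at some identifiable, regular parameters that depend on $n$. No estimator has worst-case loss of smaller order over this model (Theorem \ref{thm:panel}).
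\item Akaike's penalty $2q$ already fails for large models of depth three (Theorem \ref{thm:three}).
\item With equality constraints allowed, the largest expected likelihood ratio statistic is asymptotic to $2q\log L$ as $q,L\to\infty$ (Theorem \ref{thm:const}).
\end{itemize}

Preacher \cite{Pr} showed numerically that SEMs with equally many parameters differ in their ability to fit arbitrary data. Drton \cite{Dr} expressed likelihood ratio limits at singularities through tangent cones. Mitchell, Allman and Rhodes \cite{MAR} and LaMont and Wiggins \cite{LW} correct AIC for a given singular model. These works do not bound the correction over path diagrams. For Bayesian criteria with a fixed list of models, see \cite{DP,KU2,NH}. In spiked matrix models the constant $2$ of AIC is known to be borderline \cite{Mu}, and Theorem \ref{thm:three} shows that one more layer crosses the border. For undirected Gaussian graphical models without latent variables, the minimax rate in total variation is given by the parameter count with no logarithm \cite{DMR}.

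Our upper bounds combine known tools. These are Warren's bound on sign patterns \cite{Wa}, used as in \cite{GJ}, Dudley's random selection argument \cite{Du}, and the penalization method of \cite{BBM}. Related covering bounds for polynomial images appear in \cite{ZK}. The main new ingredient is the lower bound, Lemma \ref{lem:width}. Superlinear complexity is known for neural networks \cite{Ma}, but those constructions use nonlinear gates, whereas our diagram is linear and uses each coefficient once. We fit the noise successively on about $\log L$ scales, in the spirit of \cite{AKT}. The step on one scale adapts the incremental optimization of spin glasses due to Subag \cite{Su} and Montanari \cite{Mo}.

Section 2 fixes notation and assumptions. Section 3 states the general results and Section 4 gives the extremal models. Section 5 contains the proofs.

\section{Notation and assumptions}

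For matrices, $\ip AB=\tr(AB^\top)$ and $|A|=\ip AA^{1/2}$. We write $\|A\|$ for the operator norm and $A^+$ for the Moore--Penrose inverse. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Put $\beta_t=\Sigma_0^{-1/2}b_t$. Two assumptions are in force throughout.
\begin{enumerate}
\item[\textbf{[A]}] For some $A_0\ge0$, $\E|\beta_t|^4\le(A_0p)^2$ and $\E|\beta_t-\beta_s|^4\le(A_0p|t-s|)^2$ whenever $|t-s|\le1$.
\item[\textbf{[B]}] In each model $q\ge1$ and $\Theta$ is compact. On $\Theta$, $I-B$ is invertible, $\Omega$ is positive semidefinite and $\Sigma$ is positive definite.
\end{enumerate}

\begin{remark}
The Lipschitz and moment conditions of \cite{KU} imply [A]. Assumption [B] contains no identifiability or rank condition.
\end{remark}

For a general diagram, the depth $L$ is the largest number of free arrows in a vertex-disjoint union of directed cycles and at most one directed path. For a recursive (acyclic) diagram this is the definition given above. Without equality constraints, $L\le q$. Set
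\[
D=q\log(L+2),\qquad D^*=q\log\bigl(p(L+2)\bigr).
\]
A model is correctly specified if $\Sigma_0\in\Sigma(\Theta)$. Define
\[
\ell(\Sigma)=\log\frac{\LL(\Sigma)}{\LL(\Sigma_0)},\qquad
\KL(\Sigma)=\frac n2\bigl\{\tr(\Sigma^{-1}\Sigma_0)-p-\log\det(\Sigma^{-1}\Sigma_0)\bigr\}.
\]
Thus $\KL$ is the divergence between the two Gaussian quasi-likelihoods of the whole sample. Let $g_i=h_n^{-1/2}(W_{t_i}-W_{t_{i-1}})$ and write
\[
\Sigma_0^{-1/2}Q\Sigma_0^{-1/2}=I+Z+R,\qquad Z=\frac1n\sum_{i=1}^ng_ig_i^\top-I,\qquad \rho_n=n|R|^2 .
\]
The drift enters only through $\rho_n$. Lemma \ref{lem:drift} shows that
\begin{equation}\label{rho}
\E\rho_n\le C(A_0+A_0^2)\,p^2\,(nh_n^2+h_n).
\end{equation}
For fixed $T$ and $A_0$ this is $O(p^2/n)$.

\section{Bias of QAIC and a depth-adjusted criterion}

In the first theorem the model, $\Sigma_0$ and $A_0$ are fixed, and $n\to\infty$ with $nh_n^2\to0$. This covers fixed $T$ as well as $T\to\infty$.

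\begin{theorem}\label{thm:bias}
\textup{(i)} Every correctly specified model satisfies
\[
\limsup_{n\to\infty}\Bias_n\le Cq\log(L+2).
\]
\textup{(ii)} For all integers $1\le L\le q$ there is a correctly specified recursive model without equality constraints, with at most $q$ free parameters and depth at most $L$, for which
\[
\liminf_{n\to\infty}\Bias_n\ge cq\log(L+2).
\]
\end{theorem}

Now consider finitely many models, indexed by $m$. Choose weights $x_m\ge0$ with $\sum_me^{-x_m}\le1$, for example the logarithm of the number of models. Let $\hat m$ minimize the depth-adjusted criterion
\begin{equation}\label{crit}
-2\log\LL(\hat\Sigma_m)+2\kappa\bigl\{q_m\log(L_m+2)+x_m\bigr\}.
\end{equation}

\begin{theorem}\label{thm:oracle}
There is a universal constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, $x>0$ and $\kappa\ge C_0/\varepsilon$, and suppose that $n\ge C_0\varepsilon^{-2}\max_m(D_m^*+x_m+x)$. Then, with probability at least $1-e^{-x}-\PP(\rho_n>x)$,
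\[
(1-\varepsilon)\,\KL(\hat\Sigma_{\hat m})\le\min_m\Bigl\{(1+\varepsilon)\min_{\theta\in\Theta_m}\KL(\Sigma_m(\theta))+2\kappa(D_m+x_m+x)\Bigr\}.
\]
\end{theorem}

\begin{remark}
All the models may be misspecified. The bound does not involve the number of latent nodes, the size of $\Theta_m$ or any eigenvalue. We have not optimized $C_0$, so the theorem gives the form of the penalty but not a numerical calibration. The penalty is a worst-case one, and a particular deep model may need less.
\end{remark}

\section{Extremal models}

In this section free path coefficients range over $[-2,2]$. Disturbances are uncorrelated, and ``variance'' means diffusion variance. Free disturbance variances range over $[0,2]$ at latent nodes and over $[1/4,2]$ at observed nodes.

\subsection{A cross-lagged panel model}
Let $w=2^r$. There are latent variables $\eta_{t,v}$ for waves $t=0,\dots,k$ and labels $v\in\{0,1\}^r$. Each has three indicators of its own. The first indicator, called the marker, has loading $1$, and the other two loadings are free. All disturbance variances are free.

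\emph{Competing models.} Model 1 has no arrows between latent variables. In Model 2 each $\eta_{t,v}$ with $t\ge1$ receives free arrows from $\eta_{t-1,v}$ and $\eta_{t-1,v'}$, where $v'$ is $v$ with bit number $t\bmod r$ flipped. So each latent variable has one autoregressive and one cross-lagged path. Model 2 has
\[
p=3w(k+1),\qquad q=8wk+6w,\qquad L=k+1 .
\]
Both models are of the form considered in \cite{KU}, with wave $0$ as the exogenous factors.

\emph{True model.} Let $\theta_\tau$ have zero arrows between latent variables, loadings $1$, indicator disturbance variances $1$ and latent disturbance variances $\tau$. It belongs to both models.

For $0<\tau\le1$ this parameter is interior and identifiable, with a Jacobian of full rank, in both models. Indeed, near $\Sigma(\theta_\tau)$ the covariances $\sigma_{12},\sigma_{13},\sigma_{23}$ of three indicators give the variance $\sigma_{12}\sigma_{13}/\sigma_{23}$ of their latent variable, and then the loadings and indicator disturbances. Covariances between markers give the remaining latent covariances. Regression on the parents then gives the arrows and latent disturbances. This is a smooth left inverse of \eqref{model}.

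\begin{theorem}\label{thm:panel}
There are universal constants $k_0$, $c$ and $C$ such that the following holds whenever $k\ge k_0$, $k^3\le w$ and $n\ge Cq\log q$.

\textup{(i)} Let $\Sigma_0=\Sigma(\theta_\tau)$ with $0\le\tau\le n^{-1/2}$. With probability at least $1-Ce^{-q}-\PP(\rho_n>q)$,
\[
\ell(\hat\Sigma_2)-\ell(\hat\Sigma_1)\ge cq\log k,\qquad \KL(\hat\Sigma_2)\ge cq\log k,\qquad \KL(\hat\Sigma_1)\le Cq .
\]

\textup{(ii)} Let $b=0$. For every positive definite estimator $\tilde\Sigma$ there is a $\Sigma_0$ in Model 2 under which $\KL(\tilde\Sigma)\ge cq\log k$ with probability at least $1/2$.
\end{theorem}

On the event in (i), a criterion whose penalty is $o(q\log L)$ selects Model 2 when $k$ is large. Its loss then exceeds that of Model 1 by a factor of at least $c\log L$. This applies to every fixed multiple of Akaike's penalty. By (ii), no procedure can replace $D_m$ in Theorem \ref{thm:oracle} by a function of $q_m$ and $L_m$ of smaller order.

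\begin{remark}
There are at most $e^{Cq\log q}$ diagrams with at most $q$ nodes and at most $2q$ nonzero entries, each of which is a separate free parameter or equals $1$. By Lemma \ref{lem:dev} and a union bound, searching through all of them raises $\ell$ only to order $q\log q$ when $n\ge Cq\log q$ and $\rho_n\le q$. For $k\asymp w^{1/3}$, Model 2 reaches this order alone. Up to a constant, one diagram fixed in advance can overfit as much as an exhaustive specification search.
\end{remark}

\subsection{A model of depth three}
Our value of $k_0$ is very large. For QAIC itself a small depth is enough. Let all indices run from $1$ to $k$. Model 4 has uncorrelated observed causes $u_{hj}$, two layers of latent variables, and observed responses $y_{gi}$:
\[
\xi_h=\sum_j\mu_{hj}u_{hj}+\zeta_h,\qquad \eta_g=\sum_h\gamma_{gh}\xi_h+\zeta'_g,\qquad y_{gi}=\lambda_{gi}\eta_g+\zeta''_{gi}.
\]
All coefficients and variances are free. Model 3 says that the $2k^2$ observed variables are uncorrelated. Hence $q_4-q_3=3k^2+2k$.

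\begin{theorem}\label{thm:three}
Let $\Sigma_0=I$ and fix $T$ and $A_0$. If $k\to\infty$ and $n/k^2\to\infty$, then
\[
2\{\ell(\hat\Sigma_4)-\ell(\hat\Sigma_3)\}\ge\bigl(\tfrac83-o_p(1)\bigr)(q_4-q_3).
\]
In particular, QAIC prefers Model 4 to the true Model 3 with probability tending to one.
\end{theorem}

The number $8/3$ is the square of the energy reached by Subag's method \cite{Su} in the pure spherical $3$-spin model.

\subsection{Equality constraints}
Let $\Lambda(q,L)$ be the supremum of $\limsup_n\E[2\ell(\hat\Sigma)]$ over correctly specified models with at most $q$ free parameters and depth at most $L$. Equality constraints are allowed, and the limit is taken as in Theorem \ref{thm:bias}.

\begin{theorem}\label{thm:const}
$\Lambda(q,L)/(2q\log L)\to1$ as $q,L\to\infty$.
\end{theorem}

Here the lower bound is elementary. A repeated coefficient can act as an unknown frequency, which gives the familiar maximum of a periodogram. We do not determine the leading constant for diagrams without equality constraints.

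\section{Proofs}

We use Gaussian concentration, Dudley's entropy bound and Bernstein's inequality as in \cite{Ve}, and Fano's inequality as in \cite{Ts}. We also use the standard bound \cite{Ve}
\begin{equation}\label{opnorm}
\PP\bigl(\|Z\|>C\sqrt{(p+x)/n}\bigr)\le2e^{-x}\qquad(p+x\le n).
\end{equation}

For positive definite $\Sigma$ put $H=\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2}-I$ and $\Delta=(I+H)^{-1}-I$. Then
\begin{equation}\label{dec}
\ell=\nu-\KL,\qquad \nu=-\frac n2\ip H{Z+R},\qquad \KL=\frac n2\{\tr H-\log\det(I+H)\}.
\end{equation}
We have $t^2/3\le t-\log(1+t)\le t^2$ for $|t|\le1/2$, and $\KL$ is convex in $H$. Therefore
\begin{equation}\label{kl}
\frac{n|H|^2}6\le\KL\le\frac{n|H|^2}2\quad\text{if }|H|\le\tfrac12,\qquad
\KL\ge\frac{n|H|}{12}\quad\text{if }|H|>\tfrac12 .
\end{equation}

\subsection{Upper bounds}

\begin{lemma}\label{lem:drift}
Inequality \eqref{rho} holds.
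\end{lemma}

\begin{proof}
Let $a_i=\int_{t_{i-1}}^{t_i}\beta_t\,dt$ and $h=h_n$. Then
\[
R=T^{-1}\sum_i\bigl(a_ia_i^\top+\sqrt h\,a_ig_i^\top+\sqrt h\,g_ia_i^\top\bigr).
\]
The first term contributes at most $A_0ph$ to the $L^2$ norm of $|R|$. In the other two write $a_i=h\beta_{t_{i-1}}+a_i'$. The terms with $\beta_{t_{i-1}}$ are martingale differences and contribute at most $2p\sqrt{A_0h/n}$. The $L^4$ norm of $|a_i'|$ is at most $h\sqrt{A_0ph}$, so the remaining terms contribute at most $C\sqrt{A_0}\,ph$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $f$ be a polynomial map of degree at most $d\ge1$ from $\R^q$ to a Euclidean space, and let $0<\varepsilon\le1$. Every $\varepsilon$-separated subset of $\{f(\theta)/|f(\theta)|:f(\theta)\ne0\}$ has at most $(A\log A)^q$ points, where $A=Cd/\varepsilon$.
\end{lemma}

\begin{proof}
Take $M$ such points. We may assume $y=q^{-1}\log M\ge1$. A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. Hence there are $s=\lceil(2\pi/\varepsilon)\log M\rceil$ hyperplanes that avoid all the points and separate every pair.

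Warren \cite[Theorem 3]{Wa} proved that $s\ge q$ real polynomials of degree at most $d$ in $q$ variables take at most $(4eds/q)^q$ sign patterns in $\{\pm1\}^s$. Thus $e^y\le Cdy/\varepsilon$. Since $y\le e^{y/2}$, this gives $y\le2\log(Cd/\varepsilon)$. Substituting into the previous inequality proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $x>0$ and $D^*+x\le n$. With probability at least $1-e^{-x}$, all $\Sigma\in\Sigma(\Theta)$ satisfy
\[
|\nu|\le C\sqrt{\KL\cdot(D+x+\rho_n)}+C\,\KL\,\sqrt{(D^*+x+\rho_n)/n}.
\]
\end{lemma}

\begin{proof}
For symmetric $A$, Bernstein's inequality gives $|\ip AZ|\le C|A|(\sqrt{z/n}+z/n)$ with probability at least $1-2e^{-z}$. Let $y\ge\log2$ and $y+x\le n$. Suppose that a set $\mathcal S$ of symmetric matrices with $|A|\le2$ has, for each $j\ge0$, a $2^{-j}$-net of size at most $e^{C(j+1)y}$. Apply the inequality with $z=C(j+1)(y+x)$ to the first net and to the links between consecutive nets, and sum over $j$. With probability at least $1-e^{-x}/2$,
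\begin{equation}\label{chain}
\sup_{A\in\mathcal S}|\ip AZ|\le C\sqrt{(y+x)/n}.
\end{equation}

Each term of $\delta=\det(I-B)$, or of a cofactor of $I-B$, is up to sign a product over a vertex-disjoint union of cycles and at most one path. Hence $\Sigma=F/\delta^2$, where the matrix $F$ and the scalar $\delta^2$ are polynomials of degree at most $d=2L+1$.

Suppose $0<|H|\le1/2$. Then $|\Delta|\le2|H|\le1$ and $\|(I+\Delta)^{-1}\|\le3/2$. Write $\Delta=tU$ with $t=|\Delta|$. Since $\delta^2\Delta$ is a polynomial of degree at most $d$, Lemma \ref{lem:pack} applies to the directions $U$. The matrix $H/t=-U(I+tU)^{-1}$ is a $C$-Lipschitz function of $(U,t)$ on the set of such pairs. So \eqref{chain} holds for these matrices with $y=D$. It follows that $|\nu|\le C\sqrt n\,|H|\sqrt{D+x+\rho_n}$.

Suppose $|H|>1/2$. The matrix $H\det F$ is a polynomial of degree at most $pd$, and $\det F>0$. So \eqref{chain} holds for the matrices $H/|H|$ with $y=D^*$. It follows that $|\nu|\le Cn|H|\sqrt{(D^*+x+\rho_n)/n}$.

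In both cases \eqref{kl} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}\textup{(i)}]
By compactness and \eqref{kl}, $\KL\ge c'n|H|^2$ on the model, where $c'>0$ does not depend on $n$. Since $\ell(\hat\Sigma)\ge0$, \eqref{dec} gives
\begin{equation}\label{ui}
|\hat H|\le\frac{|Z+R|}{2c'},\qquad 0\le\ell(\hat\Sigma)\le\nu(\hat\Sigma)\le\frac{n|Z+R|^2}{4c'} .
\end{equation}
The last variable is uniformly integrable, because $n|Z|^2$ is bounded in $L^2$ and $\E\rho_n\to0$. By the definition of the bias,
\begin{equation}\label{biasnu}
\Bias_n=-\frac n2\E\ip{\hat H}{Z+R-\E R}=\E\nu(\hat\Sigma)+o(1).
\end{equation}
As $\KL(\hat\Sigma)\le\nu(\hat\Sigma)$, Lemma \ref{lem:dev} yields $\limsup_n\PP(\nu(\hat\Sigma)>C(D+x))\le e^{-x}$ for every $x>0$. Integrate this bound, using uniform integrability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Apply Lemma \ref{lem:dev} to model $m$ with $x+x_m$ in place of $x$. With the stated probability, $|\nu|\le\varepsilon\KL+\kappa(D_m+x_m+x)$ on every model $m$. For any $\Sigma$ in model $m$, the choice of $\hat m$ then gives
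\begin{align*}
-(1-\varepsilon)\KL(\hat\Sigma_{\hat m})+\kappa x
&\ge\ell(\hat\Sigma_{\hat m})-\kappa(D_{\hat m}+x_{\hat m})
\ge\ell(\Sigma)-\kappa(D_m+x_m)\\
&\ge-(1+\varepsilon)\KL(\Sigma)-2\kappa(D_m+x_m)-\kappa x .\qedhere
\end{align*}
\end{proof}

\subsection{Fitting Gaussian noise}

To bound an expected maximum from below, it suffices to construct a parameter that is correlated with the noise. We build it in steps, each of which uses a new part of the noise.

Let $G=(G_t)$ be a standard Gaussian vector in a finite direct sum of Euclidean spaces $\mathcal H_t$. An \emph{exposure} is a $\sigma$-field $\G$ together with $\G$-measurable subspaces $V_t\subset\mathcal H_t$ having two properties. First, the projections $P_{V_t}G_t$ are $\G$-measurable. Second, given $\G$, the vector $(P_{V_t^\perp}G_t)$ is standard Gaussian in $\bigoplus_tV_t^\perp$. We write $\partial Y$ for a Jacobian.

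\begin{lemma}\label{lem:step}
Let $s>0$. Let $Y_t:\R^N\to\mathcal H_t$ be polynomials or trigonometric polynomials such that $\E Y_t(\varphi+sg)=\alpha_tY_t(\varphi)$ for all $\varphi$, where $g$ is standard Gaussian. Let $(\G,(V_t))$ be an exposure, and let $\phi$ be $\G$-measurable with all moments finite. Put
\[
A_t=P_{V_t^\perp}\partial Y_t(\phi),\qquad K_t=A_t^\top A_t,\qquad K=\sum_tK_t .
\]
Then there are a standard Gaussian vector $\sigma$ independent of $\G$, and an exposure $(\G',(V_t'))$ with $\G'\supset\G$ and $V_t'=V_t+\operatorname{range}\partial Y_t(\phi)$, such that $\phi'=\phi+s\sigma$ is $\G'$-measurable and
\begin{equation}\label{step}
\E\ip{G_t}{Y_t(\phi')}=\alpha_t\Bigl\{\E\ip{G_t}{Y_t(\phi)}+s\,\E\tr\bigl((K^+)^{1/2}K_t\bigr)\Bigr\}.
\end{equation}
The traces in \eqref{step} are nonnegative and their sum is $\tr K^{1/2}$.
\end{lemma}

\begin{proof}
Take a standard Gaussian $g$ independent of everything else, and set
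\[
\sigma=(K^+)^{1/2}\sum_tA_t^\top G_t+P_{\ker K}\,g .
\]
Given $\G$, this vector is standard Gaussian. Let $\G'$ be generated by $\G$, $g$ and the $P_{V_t'}G_t$. Orthogonal projections of a standard Gaussian vector are independent, so this is an exposure, and $\sigma$ is $\G'$-measurable.

The exposed part of $G_t$ contributes $\alpha_t\E\ip{P_{V_t}G_t}{Y_t(\phi)}=\alpha_t\E\ip{G_t}{Y_t(\phi)}$ to the left side of \eqref{step}. Given $\G$, the unexposed part has covariance $A_t(K^+)^{1/2}$ with $\sigma$. Also $\E[\partial Y_t(\phi')\mid\G]=\alpha_t\partial Y_t(\phi)$. Gaussian integration by parts gives the second term.
\end{proof}

We return to the panel model. Flipping bit $t\bmod r$ splits $\{0,1\}^r$ into $w/2$ pairs. Let $O_t$ be the $w\times w$ matrix that rotates the coordinate plane of each pair $e$ by its own angle $\phi_{t,e}$. Put $Y_t(\phi)=O_t\cdots O_1$. The starting bit plays no role below, so each statement applies to any run of consecutive layers.

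\begin{lemma}\label{lem:gram}
Let $l^3\le w$, and let the angles be independent and uniform modulo $2\pi$. Then $\Gamma=\partial Y_l^\top\partial Y_l$ satisfies $\E|\Gamma|^2\le64wl$.
\end{lemma}

\begin{proof}
Let $u$ be a column of a product of $j$ consecutive layers. If $j\le r$, the layers flip different bits. Then $u$ has $2^j$ nonzero entries, each up to sign a product of $j$ independent sines or cosines. Hence $\E\sum_au_a^4=2^j(3/8)^j=(3/4)^j$.

If $j>r$, write $u=Uz$, where $U$ is the product of the last $r$ layers and $z$ is an independent unit vector. For a diagonal sign matrix $S$, the matrices $SUS$ and $U$ have the same law. We may therefore give the coordinates of $z$ independent random signs. Averaging over these signs and using Jensen's inequality,
\[
\E\sum_au_a^4\le3\,\E\sum_a\Bigl(\sum_bU_{ab}^2z_b^2\Bigr)^2\le3\,\E\sum_{a,b}U_{ab}^4z_b^2=3(3/4)^r\le3/l .
\]

Let $J_e$ generate the rotations of the pair $e$ in layer $t$. Then $\partial Y_l/\partial\phi_{t,e}=Y_lY_t^\top J_eY_t$. For $t'\le t$, let $u$ and $v$ be the two columns of $O_t\cdots O_{t'+1}$ indexed by a pair $e'$ of layer $t'$. If $e=\{a,b\}$, then
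\[
\Gamma_{(t,e),(t',e')}^2=4(u_av_b-u_bv_a)^2\le4(u_a^4+u_b^4+v_a^4+v_b^4).
\]
The sum over $e$ and $t\ge t'$ has expectation at most $8(4+3)=56$. There are $wl/2$ choices of $(t',e')$, and $\Gamma$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:width}
Let $k\ge1024$ and $k^3\le w$. For independent standard Gaussian $w\times w$ matrices $G_t$,
\[
\E\max_\phi\sum_{t=1}^k\ip{G_t}{Y_t(\phi)}\ge c\,wk\sqrt{\log k}.
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor\log_{1024}k\rfloor$. Define $a_0=0$ and
\[
a_j=e^{-1/(2J)}\Bigl(a_{j-1}+\frac1{64\sqrt J}\Bigr),
\]
so that $a_J\ge e^{-1/2}\sqrt J/64$. For $j\le J$ and any run of $l=1024^j$ layers, we construct standard Gaussian noise $(G_t)_{t\le l}$, an exposure, and angles $\phi$ measurable with respect to it, such that:
\begin{enumerate}
\item[(a)] the angles are independent and uniform modulo $2\pi$;
\item[(b)] $\dim V_t\le wl$ for every $t$;
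\item[(c)] the numbers $\E\ip{G_t}{Y_t(\phi)}$ are nonnegative, and their sum is at least $a_jwl$.
\end{enumerate}
For $j=0$ take uniform angles independent of the noise, and $V_1=\{0\}$.

\emph{Concatenation.} For $j\ge1$, divide the run into $1024$ equal blocks. On these take independent constructions of level $j-1$, marked by tildes. If $t$ lies in the block that follows layer $t_0$, then $Y_t=\tilde Y_tY_{t_0}$, with $Y_0=I$. Define
\[
G_t=\tilde G_tY_{t_0},\qquad V_t=\tilde V_tY_{t_0},
\]
and let $\G$ be generated by the $\sigma$-fields of the blocks. The matrix $Y_{t_0}$ is orthogonal, $\G$-measurable and determined by earlier blocks. Hence $(G_t)$ is standard Gaussian, $(\G,(V_t))$ is an exposure, and $\ip{G_t}{Y_t}=\ip{\tilde G_t}{\tilde Y_t}$. At this stage (a) holds, $\dim V_t\le wl/1024$, and (c) holds with $a_{j-1}$.

\emph{Perturbation.} Apply Lemma \ref{lem:step} to all $wl/2$ angles with $s=(lJ)^{-1/2}$. Averaging over a Gaussian shift of the angles multiplies each $O_t$ by $e^{-s^2/2}$. Therefore
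\[
\alpha_t=e^{-ts^2/2}\ge e^{-1/(2J)} .
\]
Property (a) is preserved because $\sigma$ is independent of $\phi$. Property (b) holds because $wl/1024+wl/2\le wl$. By \eqref{step}, property (c) will follow from
\begin{equation}\label{nuclear}
\E\tr K^{1/2}\ge wl^{3/2}/64 .
\end{equation}

To prove this, let $\Gamma_t=\partial Y_t^\top\partial Y_t$. It is the principal submatrix of $\Gamma$ belonging to the first $t$ layers, padded with zeros, and $\tr\Gamma_t=wt$. Both $K_t$ and $\Gamma_t-K_t$ are positive semidefinite, so each has Frobenius norm at most $|\Gamma|$. Moreover $\rank(\Gamma_t-K_t)\le\dim V_t\le wl/1024$. By Lemma \ref{lem:gram},
\[
\E\tr K\ge\frac{wl^2}2-l\sqrt{\frac{wl}{1024}}\sqrt{64wl}=\frac{wl^2}4,\qquad \E\tr K^2\le l^2\,\E|\Gamma|^2\le64wl^3 .
\]
H\"older's inequality gives $\E\tr K\le(\E\tr K^{1/2})^{2/3}(\E\tr K^2)^{1/3}$, and \eqref{nuclear} follows.

Finally, concatenate as many blocks of level $J$ as fit into $k$ layers, and fill the rest with blocks of level $0$. The former cover at least half of the layers. So the expected maximum is at least $a_Jwk/2$.
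\end{proof}

\begin{lemma}\label{lem:cubic}
Let $Y(\phi)$ be the $k^2\times k^2$ matrix with entries $Y_{gi,hj}=\lambda_{gi}\gamma_{gh}\mu_{hj}$, where $\phi=(\lambda,\gamma,\mu)$. For a standard Gaussian matrix $G$, as $k\to\infty$,
\[
\E\sup_{\phi:\,|Y(\phi)|=1}\ip G{Y(\phi)}\ge(\sqrt8-o(1))\,k .
\]
\end{lemma}

\begin{proof}
Put $N=3k^2$. Fix an integer $J$ and let $s=J^{-1/2}$. Start with $V=\{0\}$ and with $\phi_1\sim N(0,s^2I)$ independent of $G$. The map $Y$ is affine in each coordinate, so Lemma \ref{lem:step} applies with one summand and $\alpha=1$. Applying it $J-1$ times gives a Gaussian random walk $\phi_1,\dots,\phi_J$.

Let $F_a=\partial Y(\phi_a)/k$ and $T_{ab}=\min(a,b)^2/J^2$. The entries of $F_a^\top F_b$ are as follows.
\begin{itemize}
\item The $N$ diagonal entries have mean $T_{ab}$ and variance $O(1/k)$.
\item Two distinct parameters of the same type give zero.
\item Pairs of type $(\lambda,\gamma)$ or $(\gamma,\mu)$ give $O(k^3)$ nonzero entries, each with second moment $O(k^{-2})$.
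\item Pairs of type $(\lambda,\mu)$ give $O(k^4)$ entries, each with second moment $O(k^{-4})$.
\end{itemize}
Hence $\E|F_a^\top F_b-T_{ab}I|^2=O(k)$.

Consider step $j$ and fix $\varepsilon>0$. The matrix $(T_{ab})_{a,b\le j}$ is positive definite, being the covariance of a Brownian motion at the times $(a/J)^2$. Therefore
\[
\Bigl|\sum_{a\le j}F_az_a\Bigr|^2\ge(1-\varepsilon)\sum_{a,b\le j}T_{ab}\,z_a^\top z_b\ge(1-\varepsilon)\frac{2j-1}{J^2}|z_j|^2
\]
for all $(z_1,\dots,z_j)$ in a subspace of expected codimension $O(k)$. The form $z_j^\top Kz_j/k^2$ is the minimum of the left side over $z_1,\dots,z_{j-1}$, and a minimizer can be chosen linear in $z_j$. So the expected number of eigenvalues of $K$ below $(1-\varepsilon)k^2(2j-1)/J^2$ is $O(k)=o(N)$. By \eqref{step},
\[
\E\ip G{Y(\phi_J)}\ge(1-o(1))\,kN\,J^{-3/2}\sum_{j<J}\sqrt{2j-1}.
\]
As $J\to\infty$, $J^{-3/2}\sum_{j<J}\sqrt{2j-1}\to\sqrt8/3$. Also $\E|Y(\phi_J)|^2=k^4$. By the Cauchy--Schwarz inequality, the supremum in the lemma has $L^2$ norm at least $(\sqrt8-o(1))k$. It is nonnegative and has variance at most $1$, which proves the claim.
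\end{proof}

The last lemma transfers these bounds to $Z$. Let $Z_{11}$ and $Z_{21}$ be blocks of $Z$ for two disjoint sets of coordinates.

\begin{lemma}\label{lem:transfer}
Let $\mathcal Y$ be a set of matrices with $|Y|\le a$, and let $\varepsilon\le1/2$. With probability at least $1-e^{-x}-\PP(\|Z_{11}\|>\varepsilon)$,
\[
\sqrt n\sup_{Y\in\mathcal Y}\ip Y{Z_{21}}\ge\sqrt{1-\varepsilon}\;\E\sup_{Y\in\mathcal Y}\ip YG-2a\sqrt x .
\]
\end{lemma}

\begin{proof}
Condition on the first set of coordinates of the $g_i$. The rows of $\sqrt nZ_{21}$ are then independent $N(0,I+Z_{11})$. If $\|Z_{11}\|\le\varepsilon$, this matrix is distributed as $\sqrt{1-\varepsilon}\,G$ plus an independent centered matrix. Jensen's inequality bounds the conditional mean of the supremum, and Gaussian concentration bounds its deviation.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:panel}]
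Put $N=wk$, so that $8N\le q\le14N$. Let $Y$ be the $N\times w$ matrix obtained by stacking $Y_1,\dots,Y_k$. Then $Y^\top Y=kI$. Let $s=\sqrt{a\log k/n}$, where $a\le1$ is a small constant.

Consider the following points of Model 2. The arrows into wave $1$ are $2sO_1$, and those into wave $t\ge2$ are $O_t$. The free loadings are zero. The disturbance variances are $1/2$ for the latent variables and markers of wave $0$, zero for the other latent variables, and $1$ for the other indicators. The implied matrix is $\Sigma_\phi=I+\Delta_\phi$, where $\Delta_\phi$ is supported on the markers. With wave $0$ listed first,
\begin{equation}\label{sub}
\Delta_\phi=\begin{pmatrix}0&sY^\top\\ sY&2s^2YY^\top\end{pmatrix},\qquad
|\Delta_\phi|^2=2s^2N+4s^4kN\le6s^2N\le\frac1{16}.
\end{equation}
The inequalities use $n\ge Cq\log q$.

(i) By \eqref{opnorm} we may work on the event $\{\|Z\|\le1/2,\ \rho_n\le q\}$. Since $\tau\le n^{-1/2}$, we have $n|\Sigma_0-I|^2\le CN$. Hence $Q=I+Z+R'$ with $n|R'|^2\le CN$.

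We have $\Sigma_\phi^{-1}-I=-\Delta_\phi+\Delta_\phi^2\Sigma_\phi^{-1}$. Both $2s^2YY^\top$ and $\Delta_\phi^2\Sigma_\phi^{-1}$ have trace norm at most $Cs^2N$. Using \eqref{dec} and \eqref{kl} with $I$ as reference matrix,
\[
\ell(\Sigma_\phi)-\ell(I)\ge ns\ip Y{Z_{21}}-Cns^2N-CN .
\]
Apply Lemmas \ref{lem:width} and \ref{lem:transfer} with $x=q$, and choose $a$ small. This gives
\begin{equation}\label{gain}
\ell(\hat\Sigma_2)-\ell(I)\ge(c\sqrt a-Ca)N\log k-CN\ge cN\log k-CN .
\end{equation}

Next apply Lemma \ref{lem:dev} with $x=q$ to both models. Model 1 has depth one, and $n\ge Cq\log q$. So
\[
|\nu|\le C\sqrt{q\,\KL}+\tfrac12\KL\ \text{ on Model 1},\qquad
|\nu|\le C\sqrt{q\log k\cdot\KL}+\tfrac12\KL\ \text{ on Model 2}.
\]
Model 1 contains $\Sigma_0$ and $I$, and $\KL(I)\le CN$. The first bound therefore gives
\[
0\le\ell(\hat\Sigma_1)\le Cq,\qquad \KL(\hat\Sigma_1)\le Cq,\qquad \ell(I)\ge-Cq .
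\]
For $k\ge k_0$, \eqref{gain} now yields $\ell(\hat\Sigma_2)-\ell(\hat\Sigma_1)\ge cq\log k$. The second bound gives
\[
cq\log k\le\ell(\hat\Sigma_2)\le C\{q\log k\cdot\KL(\hat\Sigma_2)\}^{1/2},
\]
and so $\KL(\hat\Sigma_2)\ge cq\log k$.

(ii) Let $M(\varepsilon)$ be the packing number of the set of unit matrices $Y(\phi)/\sqrt N$. These are directions of a polynomial map of degree $k$ in $2N$ arrows. Lemma \ref{lem:pack} gives $\log M(\varepsilon)\le CN\log(Ck/\varepsilon)$. By Lemma \ref{lem:width} and Dudley's bound, for $\varepsilon_0\le1$,
\[
c\sqrt{N\log k}\le C\int_0^2\sqrt{\log M(\varepsilon)}\,d\varepsilon\le C\sqrt{\varepsilon_0N\log k}+C\sqrt{\log M(\varepsilon_0)} .
\]
So $\log M(\varepsilon_0)\ge cN\log k$ for a universal $\varepsilon_0>0$.

The corresponding matrices $\Sigma_\phi$ are at mutual distance at least $\varepsilon_0s\sqrt N$. By \eqref{sub}, the law of the increments under each has divergence at most $3aN\log k$ from their law under $I$. For small $a$, Fano's inequality shows that every rule for choosing among these matrices errs with probability at least $1/2$ under one of them.

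Apply this to the rule that chooses the matrix nearest to $\tilde\Sigma$. If $\KL(\tilde\Sigma)\le n/24$, then \eqref{kl} gives
\[
|\tilde\Sigma-\Sigma_0|\le3|H|\le3\{6\,\KL(\tilde\Sigma)/n\}^{1/2}.
\]
Thus the rule is correct whenever $\KL(\tilde\Sigma)<cN\log k$, for a small enough constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}\textup{(ii)}]
By \eqref{ui} and \eqref{biasnu}, $\liminf\Bias_n\ge\liminf\E\ell(\hat\Sigma)$, and $\ell(\hat\Sigma)\ge0$. Let $k=\min(L-1,\lfloor q^{1/5}\rfloor)$.

If $k$ is below a large universal constant, then $L$ is bounded, since $L\le q$. Take $q$ uncorrelated observed variables with free variances, and $\Sigma_0=I$. Then $2\ell(\hat\Sigma)$ converges in law to $\chi^2_q$, which suffices.

Otherwise let $w$ be the largest power of two with $14wk\le q$. Then $w>q/(28k)\ge k^3$. Model 2 has between $2q/7$ and $q$ parameters and depth at most $L$, and $\log k\ge c\log(L+2)$. Apply Theorem \ref{thm:panel}(i) with $\tau=0$.
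\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
By \eqref{rho}, $\rho_n=o_p(k^2)$. Together with \eqref{opnorm}, this gives $\|Q-I\|=o_p(1)$. So $\hat\Sigma_3$ is the diagonal of $Q$ with probability tending to one. Let block $1$ consist of the causes and block $2$ of the responses, and let $S$ be the diagonal of $Q_{22}$.

In Model 4, keep the disturbance variances of the observed nodes at the values in $\hat\Sigma_3$, and set those of the latent nodes to zero. Give the regression of the responses on the causes the matrix $sSY$, where $Y$ is as in Lemma \ref{lem:cubic}, $|Y|=1$ and $s=\sqrt{8k^2/n}$. This point lies in the parameter space for large $k$, because the rows of $\lambda$ and $\mu$ can be normalized to length one, after which $|\gamma|=1$. Factoring the likelihood into causes and responses given causes,
\[
2\{\ell(\hat\Sigma_4)-\ell(\hat\Sigma_3)\}\ge n\bigl\{2s\ip Y{Q_{21}}-s^2\tr(Y^\top SYQ_{11})\bigr\}\ge2ns\ip Y{Q_{21}}-ns^2\|Q\|^2 .
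\]
Lemmas \ref{lem:cubic} and \ref{lem:transfer}, with $x=k$, give $\sqrt n\sup_Y\ip Y{Q_{21}}\ge(\sqrt8-o_p(1))k$. So the left side is at least $(8-o_p(1))k^2$. The QAIC penalties differ by only $6k^2+4k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Fix a correctly specified model. By \eqref{dec} and \eqref{ui},
\[
2\ell(\hat\Sigma)=n\ip{\hat\Delta}Z-\frac n2|\hat\Delta|^2+o_p(1)\le\Bigl(\sup_U\ip U{\sqrt{n/2}\,Z}\Bigr)^2+o_p(1),
\]
where $U$ ranges over $0$ and the directions $\Delta/|\Delta|$ of the model. The matrix $\sqrt{n/2}\,Z$ converges in law to a standard Gaussian vector $G$ in the space of symmetric matrices. By uniform integrability and the Gaussian variance bound,
\[
\limsup_n\E[2\ell(\hat\Sigma)]\le\Bigl(\E\sup_U\ip UG\Bigr)^2+1 .
\]
Let $M(\varepsilon)$ be the packing number of this set, and let $\varepsilon_0=1/\log L$. Chaining from scale $\varepsilon_0$ and Lemma \ref{lem:pack} with $d=2L+1$ give
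\[
\E\sup_U\ip UG\le\sqrt{2\log M(\varepsilon_0)}+C\int_0^{\varepsilon_0}\sqrt{\log M(\varepsilon)}\,d\varepsilon\le(1+o(1))\sqrt{2q\log L},
\]
uniformly over the models.

For the lower bound take $b=0$ and one observed cause $u$ of variance $1$. For $a<q$ and $0\le l<L$, define latent variables without disturbances, and observed responses, by
\[
z_{a,-1}=0,\quad z_{a,0}=u,\quad z_{a,l}=\theta_az_{a,l-1}-z_{a,l-2}\ \ (l\ge1),\qquad y_{a,l}=\theta_qz_{a,l}+\zeta_{a,l}.
\]
The $\zeta_{a,l}$ have variance $1$, and the true value of $\theta_q$ is $0$. This model has depth $L$.

Write $z=vu$ and $v_a=(v_{a,l})_l$. With probability tending to one, maximizing over $\theta_q$ gives $2\ell=\ip vG^2/|v|^2$, where $G=\sqrt{n/Q_{11}}\,Q_{21}$ is standard Gaussian. If $\theta_a=2\cos\varphi$, then $v_{a,l}=\sin((l+1)\varphi)/\sin\varphi$. For $\varphi=j\pi/(L+1)$, $1\le j\le L$, these vectors are orthogonal, with squared length $(L+1)/(2\sin^2\varphi)$.

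Fix a small $\varepsilon>0$ and use only those $\varphi$ with $|\varphi-\pi/2|\le\varepsilon$. For large $L$ there are at least $c\varepsilon L$ of them. Choosing the best one separately for each $a$ gives
\[
\E\ip vG\ge(1-o(1))(q-1)\sqrt{(L+1)\log L},\qquad |v|^2\le\frac{(q-1)(L+1)}{2\cos^2\varepsilon}.
\]
Hence $\Lambda(q,L)\ge(2-o(1))(q-1)\cos^2\varepsilon\,\log L$. Let $\varepsilon\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady (1984). On optimal matchings. \emph{Combinatorica} \textbf{4}, 259--264.
\bibitem{Ak} H. Akaike (1987). Factor analysis and AIC. \emph{Psychometrika} \textbf{52}, 317--332.
\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} \textbf{113}, 301--413.
\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.} \textbf{14}, 2338--2361.
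\bibitem{Dr} M. Drton (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} \textbf{37}, 979--1012.
\bibitem{DP} M. Drton and M. Plummer (2017). A Bayesian information criterion for singular models. \emph{J. R. Stat. Soc. Ser. B} \textbf{79}, 323--380.
\bibitem{Du} R. M. Dudley (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} \textbf{6}, 899--929.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} \textbf{18}, 131--148.
\bibitem{KU} S. Kusano and M. Uchida (2024). Quasi-Akaike information criterion of structural equation modeling with latent variables for diffusion processes. arXiv:2402.08959.
\bibitem{KU2} S. Kusano and M. Uchida (2026). QBIC of SEM for jump-diffusion processes based on high-frequency data. arXiv:2604.12093.
\bibitem{LW} C. H. LaMont and P. A. Wiggins (2015). Information-based inference for singular models and finite sample sizes: a frequentist information criterion. arXiv:1506.05855.
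\bibitem{Ma} W. Maass (1994). Neural nets with superlinear VC-dimension. \emph{Neural Computation} \textbf{6}, 877--884.
\bibitem{MAR} J. D. Mitchell, E. S. Allman and J. A. Rhodes (2022). A generalized AIC for models with singularities and boundaries. arXiv:2211.04136.
\bibitem{Mo} A. Montanari (2019). Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{Proc. 60th IEEE Symposium on Foundations of Computer Science}, 1417--1433.
\bibitem{Mu} S. S. Mukherjee (2023). Consistent model selection in the spiked Wigner model via AIC-type criteria. arXiv:2307.12982.
\bibitem{NH} H. D. Nguyen and K. Hirose (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.
\bibitem{Pr} K. J. Preacher (2006). Quantifying parsimony in structural equation modeling. \emph{Multivariate Behavioral Research} \textbf{41}, 227--259.
\bibitem{Su} E. Subag (2021). Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.} \textbf{74}, 1021--1044.
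\bibitem{Ts} A. B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{Ve} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{Wa} H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} \textbf{133}, 167--178.
\bibitem{ZK} Y. Zhang and J. Kileel (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\end{thebibliography}

\end{document}
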